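# Extremal Relations Among Rényi Entropies on Majorization Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the distributions that lie between two given distributions in majorization order, on a finite, countable or continuous alphabet. We consider the positive orders at which both endpoints have finite Rényi entropy. When the entropies of finitely many such orders are fixed, two distributions, unique up to rearrangement, attain the extreme values of the entropies of all remaining orders simultaneously. We characterize them by an alternation condition and give them explicitly when one entropy is fixed. The tight bounds of Sakai and Iwata between the Shannon entropy and the $\ell_\alpha$-norm are the case of one constraint on the whole finite simplex. On finite alphabets, we also obtain tight bounds on the subentropy at fixed Shannon entropy, and tight bounds between Rényi divergences under data processing.

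## I. Introduction

A basic question about two information measures is how far the value of one restricts the other. Harremoës and Topsøe [2] answered it for the Shannon entropy and the index of coincidence. Sakai and Iwata [1, Theorem 1] proved that, among the $n$-ary probability vectors with a given Shannon entropy, every $\ell_\alpha$-norm is maximized and minimized, respectively, by vectors of the forms
$$
v_n(t)=(1-(n-1)t,\,t,\dots,t),\qquad w_n(t)=(t,\dots,t,\,1-\lfloor 1/t\rfloor t,\,0,\dots,0). \tag{1}
$$
The same vectors are extremal for any two Rényi entropies [4], [5], and for a wider class of trace-form entropies [3]. Harremoës [5] treated three orders. The extremal vectors for any number of power sums go back to Ursell [6]; see also [7], [8]. These results are discrete counterparts of the Chebyshev–Markov–Krein theorem [9].

All of them optimize over the whole simplex, or a whole orthant or Euclidean space. Often more is known about the distribution, in the form of a majorization relation. For example, it may be the output of a doubly stochastic map with a known input, or its tail sums may be bounded. The vectors (1) are then usually infeasible. On an infinite alphabet, the upper bound of [1] even becomes trivial.

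In this paper, we replace the simplex by an arbitrary majorization interval $\{p: a\prec p\prec b\}$. Theorem 1 fixes any finite number of Rényi entropies on such an interval. It identifies two distributions that are extremal for all other orders at once, and it determines the exact joint range. The alphabet may be finite, countable, continuous or weighted, provided that $a$ and $b$ have finite entropies of the orders involved. Theorem 2 gives explicit formulas for one constraint. These bounds contain those of [1], and they are strictly tighter whenever the corresponding vector in (1) lies outside the interval. Corollary 1 treats the subentropy, which is not of trace form. Section III-B applies the results to divergences and channels.

The case of the whole finite simplex in Theorem 1 is Ursell's, and we do not claim it. Among earlier results with majorization constraints, the closest are the following. Ho and Verdú [10] found the truncated vector (7) below in their generalization of Fano's inequality, which concerns the $\ell_\infty$-norm. Extreme points of one-sided and two-sided majorization sets of functions on an interval are described in [11] and [12]. In that continuous setting, the one-constraint extremizers are closely related to the censorship rules that maximize a single S-shaped objective [12], [13]. To our knowledge, simultaneous extremizers on a general interval under several constraints have not been obtained before.

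The counting of sign changes used below is classical [9], [14], and the Borsuk–Ulam theorem is applied in the manner of Pinkus [15]. The main new step is Lemma 5, a perturbation that respects both endpoints, the alphabet and all the constraints.

## II. Preliminaries

### A. Majorization intervals and their information measures

Let $K\subseteq[0,\infty)$ be a closed set containing $0$ and at least one other point. The components of $(0,\infty)\setminus K$ are called *gaps*. Let $\mathcal P_K$ be the set of nonincreasing, right-continuous probability densities on $(0,\infty)$ that are constant on every gap. The main cases are as follows.

- For $K=\{0,1,\dots,n\}$, the elements are the $n$-ary probability vectors in decreasing order, with $p_i$ the value on $(i-1,i)$.
- For $K=\{0,1,2,\dots\}$, they are the ordered distributions on a countable alphabet.
- For $K=[0,\infty)$, they are the decreasing rearrangements of probability densities.
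- For $K\subseteq[0,1]$, they represent likelihood ratios (see Section III-B).

We write $u_n$ for the uniform vector and $d=(1,0,0,\dots)$. For $p\in\mathcal P_K$ and $\alpha\in(0,1)\cup(1,\infty)$, let
$$
\|p\|_\alpha=\Big(\int p^\alpha\Big)^{1/\alpha},\qquad H_\alpha(p)=\frac{\alpha}{1-\alpha}\ln\|p\|_\alpha,\qquad H_1(p)=H(p)=-\int p\ln p .
$$
We call $H(p)$ finite if its integral converges absolutely. We also use
$$
F_\alpha(p)=\frac{\|p\|_\alpha^\alpha}{\alpha(\alpha-1)},\qquad F_1(p)=-H(p).
$$
For every $\alpha>0$, $F_\alpha$ is a strictly decreasing continuous function of $H_\alpha$.

The *Lorenz curve* of $p$ is $L_p(x)=\int_0^x p$. The Lorenz curves are exactly the continuous, nondecreasing, concave functions that rise from $0$ to $1$ and are affine on the gaps. For $t>0$, put
$$
\pi_p(t)=\int (p-t)_+=\max_{x\ge0}\,\{L_p(x)-tx\}. \tag{2}
$$
This function is convex and continuous, and $L_p(x)=\inf_{t>0}\{\pi_p(t)+tx\}$. The maximizers in (2) form the interval with endpoints $|\{p>t\}|$ and $|\{p\ge t\}|$, where $|\cdot|$ is Lebesgue measure. Both endpoints lie in $K$, and they coincide for all but countably many $t$.

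For any function $M$, if $x$ maximizes $M(y)-ty$ and $x'$ maximizes $M(y)-t'y$, then adding the two optimality inequalities gives
$$
(t-t')(x'-x)\ge0. \tag{3}
$$

We write $p\prec q$ if $L_p\le L_q$, or equivalently $\pi_p\le\pi_q$. For vectors, this is the usual majorization [16]. Fix $a\prec b$ in $\mathcal P_K$, and let
$$
[a,b]=\{p\in\mathcal P_K: a\prec p\prec b\},\qquad \mathcal I=\{\alpha>0: H_\alpha(a)\text{ and }H_\alpha(b)\text{ are finite}\}.
$$
If $K$ is finite, then $\mathcal I=(0,\infty)$. The whole ordered simplex is the interval $[u_n,d]$. We give $[a,b]$ the metric $\sup_x|L_p(x)-L_q(x)|$.

**Lemma 1.** *The interval $[a,b]$ is compact. For $\alpha\in\mathcal I$, the function $(\pi_b-\pi_a)t^{\alpha-2}$ is integrable on $(0,\infty)$, the functional $F_\alpha$ is finite and continuous on $[a,b]$, and*
$$
F_\alpha(p)-F_\alpha(q)=\int_0^\infty(\pi_p-\pi_q)(t)\,t^{\alpha-2}\,dt\qquad(p,q\in[a,b]). \tag{4}
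$$

*Proof of Lemma 1.* Let $\chi(t)$ be $0$ if $\alpha>1$, be $1$ if $\alpha<1$, and be the indicator of $t<1$ if $\alpha=1$. For $y\ge0$, direct integration gives
$$
\int_0^\infty\big((y-t)_+-y\chi(t)\big)t^{\alpha-2}dt=
\begin{cases}y^\alpha/(\alpha(\alpha-1)),&\alpha\ne1,\\ y\ln y-y,&\alpha=1.\end{cases}
$$
The integrand is nonnegative where $\chi=0$ and nonpositive where $\chi=1$. For $\alpha=1$, the integral of its absolute value differs from $y|\ln y|$ by at most $y$.

Put $y=p(x)$ and apply Tonelli's theorem. It shows that $H_\alpha(p)$ is finite if and only if $(\pi_p-\chi)t^{\alpha-2}$ is integrable. In that case the integral equals $F_\alpha(p)$ up to a constant independent of $p$. Since $\pi_a\le\pi_p\le\pi_b$, the integrability, the finiteness and (4) follow.

The Lorenz curves in $[a,b]$ satisfy $0\le L_p(x+h)-L_p(x)\le L_b(h)$ and $L_a\le L_p\le1$. The Arzelà–Ascoli theorem on $[0,\infty]$ therefore gives compactness. Finally, $\sup|\pi_p-\pi_q|\le\sup|L_p-L_q|$ by (2), so continuity follows from (4) by dominated convergence. ∎

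### B. Two families of extremal distributions

For $p\in[a,b]$, we record where its Lorenz curve can be raised and where it can be lowered:
$$
\begin{aligned}
\mathcal U(p)&=\{x\in K: L_p(x)<L_b(x)\},\\
\mathcal D(p)&=\{x\in K: L_p(x)>L_a(x),\ x\text{ is the unique maximizer in (2) for some }t>0\}.
\end{aligned}
$$
For vectors, the last condition says that $p_x>p_{x+1}$.

**Definition 1.** Let $m\ge1$ and $\eta\in\{+1,-1\}$. An *$\eta$-alternation* of $p$ is a sequence $x_0<x_1<\dots<x_m$ such that $x_j\in\mathcal U(p)$ when $\eta(-1)^j=1$, and $x_j\in\mathcal D(p)$ when $\eta(-1)^j=-1$. Let $\mathcal V_m$ be the set of $p\in[a,b]$ with no $(+1)$-alternation, and let $\mathcal W_m$ be the set of those with no $(-1)$-alternation.

These families do not depend on any order $\alpha$. For $m=1$, we can write down the members that we need. For $t\in[0,\infty]$, define $v(t)$ and $w(t)$ by their Lorenz curves at the points $x\in K\setminus\{0\}$:
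$$
L_{v(t)}(x)=\min\Big\{L_b(x),\ 1-\int_x^\infty\min\{a,t\}\Big\}, \tag{5}
$$
$$
L_{w(t)}(x)=\min\Big\{L_b(x),\ \int_0^x\max\{a,t\}\Big\}. \tag{6}
$$
The right-hand sides are nondecreasing and concave, and they lie between $L_a$ and $L_b$. Hence linear interpolation across the gaps gives elements of $[a,b]$.

For vectors with $b=d$, we get
$$
v(t)=\Big(1-\sum_{i\ge2}\min\{a_i,t\},\ \min\{a_2,t\},\ \min\{a_3,t\},\ \dots\Big), \tag{7}
$$
while $w(t)$ is the sequence $\max\{a_i,t\}$ cut off where its sum reaches $1$. If also $a=u_n$, these are the vectors (1), for $t\le 1/n$ and $1/n\le t\le1$ respectively.

**Lemma 2.** *For every $t$, we have $v(t)\in\mathcal V_1$ and $w(t)\in\mathcal W_1$. For every $p\in[a,b]$ and $\alpha\in\mathcal I$, there are $t,t'$ with $H_\alpha(v(t))=H_\alpha(p)=H_\alpha(w(t'))$.*

*Proof of Lemma 2.* We have $v(0)=w(\infty)=b$ and $v(\infty)=w(0)=a$. These have no alternations, because $\mathcal U(b)$ and $\mathcal D(a)$ are empty. Now let $0<t<\infty$ and $c=|\{a>t\}|\in K$.

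The second function $G$ in (5) is affine on $[0,c]$ and equals $L_a$ on $[c,\infty)$. Suppose that $x_0<x_1$, with $x_0\in\mathcal U(v(t))$ and $x_1\in\mathcal D(v(t))$. Then $x_1<c$. The function $L_b-G$ is concave on $[0,c]$, positive at $x_0$ and nonnegative at $c$. Hence $L_{v(t)}=G$ on $[x_0,c]$. Thus $L_{v(t)}$ is affine near $x_1$, which contradicts $x_1\in\mathcal D(v(t))$.

The second function $G$ in (6) equals $L_a$ on $[0,c]$ and is affine on $[c,\infty)$. If $x_0<x_1$, with $x_0\in\mathcal D(w(t))$ and $x_1\in\mathcal U(w(t))$, then $x_0>c$. The same argument shows that $L_{w(t)}$ is affine on $[c,x_1]$, again a contradiction.

For each $x$, both (5) and (6) are continuous in $t\in[0,\infty]$. By compactness, $v(\cdot)$ and $w(\cdot)$ are continuous paths joining $a$ and $b$. Since $F_\alpha(a)\le F_\alpha(p)\le F_\alpha(b)$ by (4), the intermediate value theorem completes the proof. ∎

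## III. Results

Section III-A proves the extremal property of $\mathcal V_m$ and $\mathcal W_m$. Section III-B gives applications.

### A. Bounds on Rényi entropies and $\ell_\alpha$-norms

Fix distinct orders $\alpha_1,\dots,\alpha_m\in\mathcal I$, where $m\ge1$. Let $\mathcal B=\mathcal I\setminus\{\alpha_1,\dots,\alpha_m\}$, and assume that $\mathcal B$ is nonempty. For $\beta\in\mathcal B$, put
$$
\varepsilon(\beta)=\operatorname{sgn}\prod_{i=1}^m(\beta-\alpha_i).
$$

The number of *sign changes* of a continuous function $g\not\equiv0$ on $(0,\infty)$ is the supremum of all $r$ for which there are $t_0>\dots>t_r$ where $g$ takes nonzero values of alternating signs. We say that $g$ has *type $m$* if this number is $m$ and $g(t_0)>0$ in a longest such sequence.

We use Descartes' rule for real exponents [17, Part V, Ch. 1]. It states that a nonzero linear combination of distinct real powers of $t$ has at most as many positive zeros, counted with multiplicity, as there are sign changes in its coefficients ordered by exponent. The following consequence is classical.

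**Lemma 3.** *Let $g\not\equiv0$ be continuous, with $|g|\le\pi_b-\pi_a$ and $\int g\,t^{\alpha_i-2}dt=0$ for $i=1,\dots,m$. Then $g$ has at least $m$ sign changes. If $g$ has type $m$, then $\varepsilon(\beta)\int g\,t^{\beta-2}dt>0$ for all $\beta\in\mathcal B$.*

*Proof of Lemma 3.* Suppose that $g$ has exactly $r\le m$ sign changes. Choose $r$ points that divide $(0,\infty)$ into intervals on which $g$ is alternately nonnegative and nonpositive. Given any $r+1$ distinct powers of $t$, some nonzero combination $h$ of them vanishes at these points.

By Descartes' rule, these zeros are simple, $h$ has no other positive zeros, and its coefficients are nonzero and alternate in sign. Normalize $h$ so that its highest power has a positive coefficient. Then $gh$ has constant weak sign and $\int gh\ne0$.

If $r<m$, choosing the powers among the $t^{\alpha_i-2}$ contradicts the hypothesis. If $g$ has type $m$, use all these powers together with $t^{\beta-2}$. Then $\int gh>0$, and the coefficient of $t^{\beta-2}$ in $h$ has sign $\varepsilon(\beta)$. ∎

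The next two lemmas show that an alternation is necessary and sufficient for a distribution to admit an improvement.

**Lemma 4.** *Let $p,q\in[a,b]$. If there are $t_0>\dots>t_m>0$ with $\eta(-1)^j(\pi_q-\pi_p)(t_j)>0$ for all $j$, then $p$ has an $\eta$-alternation.*

*Proof of Lemma 4.* After moving the $t_j$ slightly, we may assume that the maximizer in (2) is unique at each $t_j$, for both $p$ and $q$.

If $\pi_q(t_j)>\pi_p(t_j)$, let $x_j\in K$ be the maximizer for $q$. Then
$$
L_q(x_j)-t_jx_j>\pi_p(t_j)\ge L_p(x_j)-t_jx_j .
$$
So $L_p(x_j)<L_q(x_j)\le L_b(x_j)$, and $x_j\in\mathcal U(p)$. Otherwise, let $x_j$ be the maximizer for $p$. In the same way $L_p(x_j)>L_q(x_j)\ge L_a(x_j)$, so $x_j\in\mathcal D(p)$.

In both cases, $x_j$ maximizes $\max\{L_p(x),L_q(x)\}-t_jx$. By (3), $x_0\le\dots\le x_m$. Consecutive points are distinct, because $L_q-L_p$ has opposite signs at them. ∎

**Lemma 5.** *Suppose that $p\in[a,b]$ has an $\eta$-alternation. Then every neighborhood of $p$ contains some $z\in[a,b]$ such that $F_{\alpha_i}(z)=F_{\alpha_i}(p)$ for $i=1,\dots,m$, and*
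$$
\eta\,\varepsilon(\beta)\big(F_\beta(z)-F_\beta(p)\big)>0\qquad\text{for all }\beta\in\mathcal B .
$$

*Proof of Lemma 5.* Let $x_0<\dots<x_m$ be the alternation, and write $L=L_p$. Let $J_+=\{j:\eta(-1)^j=1\}$, and let $J_-$ be the set of the other indices.

*Step 1: a family of perturbations.* For $j\in J_-$, choose $t_j>0$ for which $x_j$ is the unique maximizer in (2), and let $\lambda_j(x)=\pi_p(t_j)+t_jx$. For $i\in J_+$, we have $x_i>0$ and $L(x_i)<1$. Hence $t_i=p(x_i)$ is positive, and $x_i$ is a maximizer in (2) at $t_i$. By (3) and the uniqueness at the indices in $J_-$, we get $t_0>t_1>\dots>t_m$.

For $j\in J_-$, choose a compact interval $N_j\subset(0,\infty)$ with $x_j$ in its interior, which contains no other $x_i$ and on which $L>L_a$. The convex function $\lambda_j-L$ is nonnegative and vanishes only at $x_j$. Therefore all sufficiently small $\delta>0$ satisfy
$$
\lambda_j\ge L+2\delta\ \text{ off }N_j,\qquad L\ge L_a+\delta\ \text{ on }N_j,\qquad L(x_i)+\delta\le L_b(x_i) \tag{8}
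$$
for all $j\in J_-$ and $i\in J_+$. For $s\in[0,\delta]^{m+1}$, define $Y_s$ on $K$ by
$$
Y_s(x)=\begin{cases}L(x_i)+s_i,& x=x_i,\ i\in J_+,\\[2pt] \min\big\{L(x),\ \min_{j\in J_-}(\lambda_j(x)-s_j)\big\},&\text{otherwise.}\end{cases}
$$
By (8), we have $L_a\le Y_s\le L_b$ on $K$, and $Y_s\le\lambda_j-s_j$ on $K$ for every $j\in J_-$.

Let $Z_s$ be the least nondecreasing concave function on $[0,\infty)$ that dominates $Y_s$ on $K$. Clearly $Z_s\le L_b$. Also $Z_s\ge L_a$, because $L_a$ is affine on the bounded gaps and constant on an unbounded one. Replacing $Z_s$ by its chord on a bounded gap gives another such majorant, so $Z_s$ is affine there. On an unbounded gap, $L_a=L_b=1$.

Thus $Z_s$ is the Lorenz curve of some $z_s\in[a,b]$. Moreover,
$$
z_0=p,\qquad \sup|Z_s-Z_{s'}|\le\max_j|s_j-s'_j|,\qquad \pi_{z_s}(t)=\sup_{x\in K}\{Y_s(x)-tx\}.
$$
In particular, $g_s=\pi_{z_s}-\pi_p$ satisfies
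$$
g_s(t_i)\ge s_i\quad(i\in J_+),\qquad g_s(t_j)\le-s_j\quad(j\in J_-). \tag{9}
$$

*Step 2: splitting $g_s$ into ordered pieces.* Put $t_{-1}=\infty$, $t_{m+1}=0$ and $T_j=(t_{j+1},t_{j-1})$. Two of these intervals are disjoint if their indices differ by at least $2$.

For $i\in J_+$, let
$$
\gamma_{s,i}(t)=\big(L(x_i)+s_i-tx_i-\pi_p(t)\big)_+ .
$$
This vanishes identically if $s_i=0$. The expression in parentheses is concave in $t$, equals $s_i$ at $t_i$, and is at most $g_s(t)$. By (9), if $s_i>0$, the set $\{\gamma_{s,i}>0\}$ is a subinterval of $T_i$ containing $t_i$. Since $Y_s\le L$ away from the points $x_i$, $i\in J_+$, the positive part of $g_s$ is $\sum_{i\in J_+}\gamma_{s,i}$.

Now suppose that $g_s(t)<0$, and let $x\in K$ be a maximizer in (2) at $t$. Then $Y_s(x)<L(x)$. By (8), $x\in N_j$ for some $j\in J_-$ with $s_j>0$. The interval $N_j$ lies strictly between the neighbors of $x_j$ in the alternation. Hence (3) gives $t_{j+1}\le t\le t_{j-1}$, and (9) excludes equality. So $t\in T_j$.

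For $j\in J_-$, let $\gamma_{s,j}$ be $(-g_s)_+$ on $T_j$ and zero elsewhere. By (9), it is continuous in $t$. By the preceding paragraph, it vanishes identically if $s_j=0$, and these functions sum to $(-g_s)_+$.

We have obtained
$$
\eta\,g_s=\sum_{j=0}^m(-1)^j\gamma_{s,j},\qquad 0\le\gamma_{s,j}\le\pi_b-\pi_a . \tag{10}
$$
Each $\gamma_{s,j}(t)$ is continuous in $s$. By (9), $\gamma_{s,j}\equiv0$ if and only if $s_j=0$.

The pieces are also ordered: for $i<j$, the set $\{\gamma_{s,i}>0\}$ lies entirely to the right of $\{\gamma_{s,j}>0\}$. For $j\ge i+2$, this follows from the position of $T_i$ and $T_j$. For adjacent indices, let $k$ be the one in $J_+$. The set $\{\gamma_{s,k}>0\}$ is empty or an interval containing $t_k$. The other set is disjoint from it and lies on the required side of $t_k$.

*Step 3: restoring the constraints.* For $\sigma$ on the boundary of the cube $[-\delta,\delta]^{m+1}$, write $|\sigma|=(|\sigma_0|,\dots,|\sigma_m|)$ and set
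$$
h_\sigma=\sum_{j=0}^m\operatorname{sgn}(\sigma_j)\,(-1)^j\,\gamma_{|\sigma|,j}.
$$
Then $h_{-\sigma}=-h_\sigma$, $h_\sigma\not\equiv0$ and $|h_\sigma|\le\pi_b-\pi_a$. Each value $h_\sigma(t)$ is continuous in $\sigma$, since the $j$th piece vanishes when $\sigma_j=0$. By dominated convergence,
$$
\sigma\longmapsto\Big(\int h_\sigma\,t^{\alpha_i-2}dt\Big)_{i=1}^m
$$
is a continuous odd map from an $m$-dimensional sphere to $\mathbb R^m$. By the Borsuk–Ulam theorem, it has a zero $\sigma$.

Lemma 3 shows that this $h_\sigma$ has at least $m$ sign changes. It consists of only $m+1$ ordered pieces, so all the $\sigma_j$ are nonzero and have the same sign. Replacing $\sigma$ by $-\sigma$ if necessary, we may take them positive. Then $h_\sigma=\eta g_\sigma$ by (10), and this function has type $m$.

By (4) and Lemma 3, $z=z_\sigma$ has the required properties. It lies within distance $\delta$ of $p$, and $\delta$ was arbitrarily small. ∎

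We can now prove the main result.

**Theorem 1.** *Let $a\prec b$ in $\mathcal P_K$. Let $\alpha_1,\dots,\alpha_m\in\mathcal I$ be distinct, and assume that the set $\mathcal B$ of remaining orders in $\mathcal I$ is nonempty. For $p\in[a,b]$, let*
$$
\mathcal S=\{q\in[a,b]: H_{\alpha_i}(q)=H_{\alpha_i}(p)\text{ for }i=1,\dots,m\}.
$$
*Then $\mathcal S$ contains exactly one element $\bar v$ of $\mathcal V_m$ and exactly one element $\bar w$ of $\mathcal W_m$, and the following hold.*

*(i) For all $q\in\mathcal S$ and all $\beta\in\mathcal B$,*
$$
\varepsilon(\beta)H_\beta(\bar v)\ \le\ \varepsilon(\beta)H_\beta(q)\ \le\ \varepsilon(\beta)H_\beta(\bar w). \tag{11}
$$
*Equality holds on the left only for $q=\bar v$, and on the right only for $q=\bar w$.*

*(ii) For all $q\in\mathcal S$, each of $\pi_{\bar v}-\pi_q$ and $\pi_q-\pi_{\bar w}$ is identically zero or has type $m$.*

*(iii) The set $\mathcal S$ is connected. Hence, for each $\beta\in\mathcal B$, every value between the bounds in (11) is attained.*

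*Proof of Theorem 1.* Fix $\beta_0\in\mathcal B$. By Lemma 1, $\varepsilon(\beta_0)F_{\beta_0}$ attains a maximum and a minimum on the compact set $\mathcal S$. By Lemma 5, every local maximizer belongs to $\mathcal V_m$, and every local minimizer belongs to $\mathcal W_m$. This proves existence.

Let $\bar v$ be any element of $\mathcal S\cap\mathcal V_m$, let $q\in\mathcal S\setminus\{\bar v\}$, and put $g=\pi_{\bar v}-\pi_q\not\equiv0$. By (4) and Lemma 3, $g$ has at least $m$ sign changes. By Lemma 4 with $\eta=1$, there are no $t_0>\dots>t_m$ with $(-1)^jg(t_j)<0$ for all $j$. This excludes $m+1$ or more sign changes, and it also excludes $m$ sign changes with a negative rightmost sign. So $g$ has type $m$.

Lemma 3 now gives
$$
\varepsilon(\beta)F_\beta(\bar v)>\varepsilon(\beta)F_\beta(q)\qquad\text{for every }\beta\in\mathcal B.
$$
This proves the uniqueness of $\bar v$ and the assertions about it in (i) and (ii). The assertions about $\bar w$ follow in the same way, with $g=\pi_q-\pi_{\bar w}$ and $\eta=-1$.

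For (iii), we argue as in [8, Corollary 5.3]. If $\mathcal S$ were the union of two disjoint nonempty compact sets, each would contain a local maximizer of $\varepsilon(\beta_0)F_{\beta_0}$ on $\mathcal S$. Both maximizers would equal $\bar v$, which is impossible. ∎

Thus $(H_{\alpha_1},\dots,H_{\alpha_m})$ maps each of $\mathcal V_m$ and $\mathcal W_m$ bijectively onto its range over $[a,b]$. The joint range of $(H_{\alpha_1},\dots,H_{\alpha_m},H_\beta)$ is exactly the region between the images of these two families. For one constraint, the bounds are explicit.

**Theorem 2.** *Let $p\in[a,b]$, and let $\alpha,\beta\in\mathcal I$ be distinct. Choose $t,t'$ with $H_\alpha(v(t))=H_\alpha(p)=H_\alpha(w(t'))$, where $v(\cdot)$ and $w(\cdot)$ are given by (5) and (6). If $\beta>\alpha$, then*
$$
H_\beta(v(t))\le H_\beta(p)\le H_\beta(w(t')),
$$
*and both inequalities are reversed if $\beta<\alpha$. In particular, if $\alpha=1$, then*
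$$
\|w(t')\|_\beta\ \le\ \|p\|_\beta\ \le\ \|v(t)\|_\beta\qquad\text{for all }\beta\in\mathcal I\setminus\{1\}. \tag{12}
$$
*Each equality holds only when $p$ is the corresponding extremal distribution.*

*Proof of Theorem 2.* By Lemma 2, $t$ and $t'$ exist, and $\bar v=v(t)$ and $\bar w=w(t')$ in Theorem 1 with $m=1$. For (12), note that $\|\cdot\|_\beta$ is a decreasing function of $H_\beta$ when $\beta>1$, and an increasing one when $\beta<1$. ∎

**Remark 1.** On $[u_n,d]$, Theorem 2 contains Theorems 1 and 2 of [1]. Now consider a smaller interval of $n$-ary vectors. The equality conditions on $[u_n,d]$ show that each bound in (12) is strictly tighter than the bound of [1], at every $\beta\ne1$, unless the corresponding vector (1) belongs to the smaller interval.

**Remark 2.** On a countable alphabet, fix a positive Shannon entropy. The vectors $v_n(\cdot)$ with $n\to\infty$ show that $\|p\|_2$ can approach $1$ and that $\|p\|_{1/2}$ is unbounded. Suppose, however, that $\sum_{i>k}p_i\le2^{-k}$ for all $k$. This says that $p\in[a,d]$ with $a_i=2^{-i}$. By (7),
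$$
v(\tfrac18)=(\tfrac58,\tfrac18,\tfrac18,\tfrac1{16},\tfrac1{32},\dots),
$$
whose entropy is about $1.247$ nats. At this entropy, (12) gives the tight bounds $\|p\|_2^2\le41/96$ and $\|p\|_{1/2}\le\|v(\tfrac18)\|_{1/2}\approx5.53$.

Part (ii) of Theorem 1 also applies to measures that are not functions of an $\ell_\alpha$-norm. The subentropy [18] of an $n$-ary vector, or of a quantum state with spectrum $p$, is
$$
H_{\rm sub}(p)=\int_0^\infty\Big(\frac{\tau}{1+\tau}-\prod_{i=1}^n\frac{\tau}{\tau+p_i}\Big)d\tau ;
$$
see [19]. For distinct positive entries, partial fractions turn this into the usual expression $-\sum_i p_i^n\ln p_i/\prod_{j\ne i}(p_i-p_j)$. Its maximum at fixed $\ell_2$-norm was found in [20]. At fixed Shannon entropy we obtain both extremes, in particular on the whole simplex.

**Corollary 1.** *Let $[a,b]$ be an interval of $n$-ary vectors, let $p\in[a,b]$, and suppose that $H(v(t))=H(p)=H(w(t'))$. Then*
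$$
H_{\rm sub}(v(t))\le H_{\rm sub}(p)\le H_{\rm sub}(w(t')).
$$

*Proof of Corollary 1.* By Theorem 1(ii) and (4), it suffices to show that $H_{\rm sub}(q)<H_{\rm sub}(r)$ whenever $g=\pi_q-\pi_r$ has type $1$ and $\int g(y)\,dy/y=0$.

Let $\phi_q(\tau)=\sum_i\ln(1+q_i/\tau)$. Taylor's formula gives
$$
\phi_q(\tau)-\phi_r(\tau)=-\int_0^\infty\frac{g(y)}{(\tau+y)^2}\,dy .
$$
We also have $e^{-\phi_r}-e^{-\phi_q}=(\phi_q-\phi_r)\,\omega$, where
$$
\omega(\tau)=\int_0^1e^{-\theta\phi_q(\tau)-(1-\theta)\phi_r(\tau)}d\theta
$$
is strictly increasing with values in $(0,1)$. By Fubini's theorem,
$$
H_{\rm sub}(q)-H_{\rm sub}(r)=-\int_0^\infty g(y)\,\Omega(y)\,\frac{dy}{y},\qquad \Omega(y)=\int_0^\infty\frac{\omega(yu)}{(1+u)^2}\,du .
$$
The function $\Omega$ is strictly increasing. Let $y_0$ separate the negative part of $g$ from its positive part. Replacing $\Omega$ by $\Omega-\Omega(y_0)$ leaves the integral unchanged, and shows that the right-hand side is negative. ∎

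### B. Applications to divergences and channels

In this subsection all input and output alphabets are finite. Let $P$ and $Q$ be distributions on $\{1,\dots,n\}$, $n\ge2$, with $Q>0$. Arrange the symbols so that $P/Q$ is nonincreasing, and cut $(0,1)$ into consecutive cells of lengths $Q(i)$. Let $r_{P,Q}$ equal $P(i)/Q(i)$ on the cell of $i$, and zero on $[1,\infty)$. Then the Rényi divergence, which is the relative entropy for $\alpha=1$, satisfies
$$
D_\alpha(P\|Q)=-H_\alpha(r_{P,Q}),\qquad\text{and}\qquad \pi_{r_{P,Q}}(t)=\sum_i\big(P(i)-tQ(i)\big)_+ . \tag{13}
$$

Joint ranges of divergences when both arguments vary are studied in [21]. Here $Q$ is fixed. The following bound extends one side of [1, Corollary 2] from the uniform reference to an arbitrary one.

**Corollary 2.** *Label the symbols so that $Q(1)=\min_iQ(i)$, and let $P_t=tQ+(1-t)d$. For every $P$ and $\alpha>0$, there is $t\in[0,1]$ with $D_\alpha(P_t\|Q)=D_\alpha(P\|Q)$. For this $t$,*
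$$
D_\beta(P\|Q)\le D_\beta(P_t\|Q)\quad(\beta>\alpha),\qquad D_\beta(P\|Q)\ge D_\beta(P_t\|Q)\quad(0<\beta<\alpha).
$$

*Proof of Corollary 2.* Take $K=\{0\}\cup[Q(1),1]$, $a=r_{Q,Q}$ and $b=r_{d,Q}$. The function $r_{P,Q}$ is constant on $(0,Q(1))$ and is bounded by $1/Q(1)$, so it belongs to $[a,b]$. By (5), $v(t)=r_{P_t,Q}$ for $t\in[0,1]$, and $v(t)=a$ for $t\ge1$. Apply Theorem 2 and (13). ∎

Next, fix both $P$ and $Q$, and let a channel $W$ vary. Given the input symbol, draw $U$ uniformly from its cell. For $\theta\in[0,1]$, define two channels:

- $V_\theta$ outputs the input symbol if $U\le\theta$, and an erasure otherwise.
- $W_\theta$ outputs the input symbol if $U>\theta$, and an erasure otherwise.

Thus $V_\theta$ erases the smallest likelihood ratios and $W_\theta$ erases the largest.

**Corollary 3.** *For every channel $W$ and every $\alpha>0$, there are $\theta,\theta'$ such that $V_\theta$ and $W_{\theta'}$ give the same value of $D_\alpha(PW\|QW)$ as $W$. For all $\beta>\alpha$,*
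$$
D_\beta(PW_{\theta'}\|QW_{\theta'})\le D_\beta(PW\|QW)\le D_\beta(PV_\theta\|QV_\theta),
$$
*and both inequalities are reversed for $0<\beta<\alpha$.*

*Proof of Corollary 3.* Take $K=[0,1]$, $a=r_{Q,Q}$ and $b=r_{P,Q}$. Discard the output symbols of zero probability under $QW$. By (13) and the subadditivity of the positive part, $r_{PW,QW}\in[a,b]$.

By (5), $L_{v(t)}$ follows $L_b$ up to some point $\theta$ and then follows the chord to $(1,1)$. This is the Lorenz curve produced by $V_\theta$. By (6), $L_{w(t')}$ follows a chord from the origin up to some point $\theta'$ and then follows $L_b$. This is the curve produced by $W_{\theta'}$. Apply Theorem 2. ∎

Finally, call a pair $(X,Y)$ *posterior-symmetric* if all the posteriors $P_{X|Y}(\cdot\mid y)$ are rearrangements of one vector. A uniformly focusing channel with a uniform input gives such a pair [1, proof of Lemma 8]. Arimoto's conditional entropy is
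$$
H_\beta(X|Y)=\frac{\beta}{1-\beta}\ln\mathbb E\,\|P_{X|Y}(\cdot\mid Y)\|_\beta .
$$
Within this class of pairs, we can allow any input distribution.

**Corollary 4.** *Let $(X,Y)$ be posterior-symmetric. Let $a$ be the decreasing rearrangement of $P_X$, let $b=d$, and choose $t,t'$ with $H(v(t))=H(X|Y)=H(w(t'))$. Then*
$$
H_\beta(v(t))\le H_\beta(X|Y)\le H_\beta(w(t'))\qquad(\beta>1),
$$
*and both inequalities are reversed for $0<\beta<1$. Both bounds are attained by posterior-symmetric pairs with the same $P_X$ and the same $H(X|Y)$.*

*Proof of Corollary 4.* Let $p$ be the common ordered posterior. Then $H(X|Y)=H(p)$ and $H_\beta(X|Y)=H_\beta(p)$. By Rado's theorem [16], $P_X$ is a convex combination of rearrangements of $p$ if and only if $a\prec p$. Hence the possible ordered posteriors form exactly the interval $[a,d]$, and Theorem 2 applies. ∎

For a uniform input, Gallager's function is $E_0(\rho)=\rho\,(\ln n-H_{1/(1+\rho)}(X|Y))$. In that case Corollary 4 gives [1, Theorem 3].

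## IV. Conclusion

We showed that the simultaneous extremality of two distributions, proved in [1] for the finite simplex at fixed Shannon entropy, holds on every majorization interval and under any finite number of Rényi entropy constraints. The entropies involved need only be finite at the two endpoints. The extremizers are the distributions without an alternation, and for one constraint they are given by (5) and (6). For several constraints, the theorem determines them uniquely but does not give a closed formula.
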